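# Root sets of hyperflow reformulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hypergraph simplex method of Cambini, Gallo and Scutellà represents a basis by a spanning hypertree and a dense matrix whose order is the number of roots. We ask whether roots can be avoided by reformulating the problem on a larger hypergraph, with the same feasible set as an affine image. We first consider reformulations which are Leontief substitution problems or are nondegenerate. For every $r$ we give a problem of size $O(r^5)$ whose feasible bases have $r$ roots, and for which such a reformulation with $r-1$ roots has size $2^{\Omega(r)}$. We also give problems of size $N$ for which every such reformulation of polynomial size has a feasible basis with $\Omega(N/\log N)$ roots. Both results allow real multipliers, and hold even when roots are counted separately in each diagonal block. For arbitrary rational reformulations valid on an open set of demand vectors, we give an explicit family in which every root saved costs exponentially many bits.

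*Keywords:* Hyperflows; Spanning hypertrees; Leontief flows; Extended formulations; Lower bounds

## 1. Introduction

Cambini, Gallo and Scutellà [3] extended the network simplex method to directed hypergraphs; see [2] for a later adaptation. In their method the spanning tree becomes a spanning hypertree with a set $R$ of roots. The inverse of an $|R|\times|R|$ *root matrix* is maintained, and each basis system is solved in $O(\max\{|R|^2,size(\mathscr H)\})$ time. Thus $|R|$ measures how much ordinary linear algebra remains. For gainfree Leontief substitution problems [8], the support of every basic feasible solution is a hypertree with no roots [3, Theorem 5.4].

A problem can be modelled by many hypergraphs, and one may hope that a moderately larger model has a much smaller root set. We show that in the worst case it does not. Our first two results concern reformulations which are Leontief substitution problems or are nondegenerate, with arbitrary real data.

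- The number of roots defines a strict hierarchy: passing from $r$ roots to $r-1$ can require exponential size (Theorem 4.1).
- There are problems of size $N$ for which every such reformulation of polynomial size needs $\Omega(N/\log N)$ roots (Theorem 5.1). So these reformulations cannot bring the time bound of [3] below order $N^2/\log^2N$.

Both statements remain true if the basis is first put in block triangular form and only the roots of a single block are counted. They extend to all hyperflow reformulations if each degenerate basic hyperarc is counted as one more root.

The third result has no restriction on degeneracy, but assumes rational data and validity for an open set of demands. For an explicit family, it determines the trade-off between roots and encoding length up to a polynomial factor (Theorem 6.1).

The closest earlier lower bounds concern cycle-free models, which have no roots. These are uncapacitated network formulations [4], dynamic programs [9], which are hyperflow models by [11], and dynamic programs with real multipliers, for which Hertrich and Stargalla [7] recently proved exponential bounds. Kaibel and Walter [10] bound the size of nondegenerate formulations, but our polytopes are themselves nondegenerate and have short descriptions. We know of no earlier lower bound for reformulations with a prescribed positive number of roots.

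We use Yannakakis' factorization [14] and the classical device of locating a partial result of intermediate support, which is also used in [7]. The additional step is to apply this device modulo the subspace generated by the roots, one block at a time.

Section 2 gives the definitions and a family of test problems. Section 3 shows that a small root set places a vertex in a special position with respect to one of a few subspaces. Sections 4 and 5 derive the hierarchy and the bound for sparse hypergraphs. Section 6 treats arbitrary reformulations, and shows that the hypotheses of our theorems cannot simply be dropped.

## 2. The reformulation problem

We write $[n]=\{1,\dots,n\}$ and denote the $i$th unit vector by $u_i$. Logarithms are to base 2.

### 2.1. Reformulations

A hyperarc has at most one head, and a set of tail nodes with positive multipliers. Its column in the incidence matrix $M$ has $+1$ at the head and the negated multipliers at the tail nodes. The size of a hypergraph $\mathscr H=(V,E)$ is the number of non-zero entries of $M$. For a demand vector $d$, the feasible flows form the polyhedron
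$$Q=\{f\in\mathbb R^E: Mf=d,\ f\ge 0\}.$$
When $d\ge0$, this is a *Leontief substitution problem*. Capacities are discussed in Section 2.2.

A *reformulation* of a polytope $P$ is such a polyhedron $Q$ together with an affine map $\pi$ satisfying $\pi(Q)=P$. Its *order* is $s=|V|+|E|$. We discard isolated nodes and empty hyperarcs, so that $s\le 2\,size(\mathscr H)$.

Every vertex $z$ of $P$ is the image of a basic feasible flow, and is the unique optimum for some linear cost. For that cost, the simplex method applied to $Q$ must stop at a flow $f$ with $\pi(f)=z$.

### 2.2. Root sets

Let $Y$ be a matrix whose rows are nodes and whose columns are hyperarcs. A *spanning hypertree* of $Y$ is a sequence $(R,e_1,v_1,\dots,e_q,v_q)$ with the following properties:

- the root set $R$ and the nodes $v_1,\dots,v_q$ partition the rows;
- $Y_{v_je_j}\neq0$, and the other non-zero entries of column $e_j$ lie in the rows $R\cup\{v_1,\dots,v_{j-1}\}$.

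We say that $e_j$ *spans* $v_j$. The remaining columns are *external*. Let $\rho(Y)$ be the least possible number of roots. These are the undirected hypertrees of [3], without a minimality condition which does not affect $\rho$.

A *basis* for a basic feasible flow $f$ is a non-singular $|V|\times|V|$ matrix $B$ containing all the columns with positive flow. Its other columns are columns of $M$ or artificial columns $\pm u_v$. Let $\delta(f,B)$ be the number of these other columns. The flow is nondegenerate if this number is zero.

A *block decomposition* of $B$ partitions the rows into $V_1,\dots,V_t$ and the columns into $E_1,\dots,E_t$, so that $|V_j|=|E_j|$ and the columns in $E_j$ vanish outside $V_{\le j}=V_1\cup\dots\cup V_j$. Define
$$\beta(B)=\min\ \max_j\ \rho(B[V_j,E_j]),$$
where the minimum is over all block decompositions. Clearly $\beta(B)\le\rho(B)$. The two can be far apart: a generalized flow basis may have many roots, but has at most one in each component.

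A positive capacity $u(e)$ is removed as follows. Add a node $w_e$ with demand $-u(e)$ to the tail of $e$, and add a headless slack hyperarc with tail $\{w_e\}$; both new multipliers are 1. This at most triples the order. A basis of the capacitated problem extends to the new one by $1\times1$ blocks. The basic slacks come first and span their nodes $w_e$. The non-basic saturated hyperarcs come last and span the remaining $w_e$. Hence $\rho$ and $\beta$ do not increase, and $\delta$ counts the original basic hyperarcs which are at a bound. We assume from now on that capacities have been removed.

Let $E_f$ be the support of $f$, and let $V_f$ be the set of nodes incident to it. A basic feasible flow is *regular* if $|V_f|=|E_f|$.

**Property 2.1.** *Nondegenerate basic feasible flows are regular, and so are all basic feasible flows of a Leontief substitution problem.*

**Proof.** The first assertion is immediate. For the second we argue as in [3, Theorem 5.4]. Since $d\ge0$, every node of $V_f$ is the head of a hyperarc of $E_f$, so $|V_f|\le|E_f|$. Linear independence of the columns in $E_f$ gives the reverse inequality. □

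In a given reformulation, a vertex $z$ of $P$ *requires $r$ roots* if, for every basic feasible flow $f$ with $\pi(f)=z$ and every basis $B$ for $f$,
$$\rho(B)+\delta(f,B)\ge r,\qquad\text{and}\qquad \beta(B)\ge r\ \text{ whenever $f$ is regular.}$$
In a Leontief substitution or nondegenerate reformulation, every basis over such a vertex has at least $r$ roots in one block of every block decomposition.

**Lemma 2.2.** *Suppose that $z$ does not require $r$ roots. Then there are a feasible flow $f$ with $\pi(f)=z$, a partition $E_1,\dots,E_t$ of $E_f$, and disjoint node sets $V_1,\dots,V_t$ such that:*

(i) *the hyperarcs of $E_j$ have all their nodes in $V_{\le j}$;*

(ii) *$M[V_j,E_j]$ is square and non-singular for $j<t$;*

(iii) *$\rho(M[V_j,E_j])\le r-1$ for all $j$.*

**Proof.** If $\rho(B)+\delta(f,B)<r$, take $t=1$, $V_1=V$ and $E_1=E_f$. Delete the hyperarcs with zero flow from a hypertree of $B$ with $\rho(B)$ roots, and make the nodes they span into roots.

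Otherwise there is a regular $f$ with $\beta(B)<r$. Let $(V'_j,E'_j)$ be a block decomposition attaining $\beta(B)$, and put $V_j=V'_j\cap V_f$ and $E_j=E'_j\cap E_f$. Then (i) holds.

A non-zero term of $\det B$ matches columns with rows. By counting, it matches $E'_j$ with $V'_j$ and $E_f$ with $V_f$. Hence $|V_j|=|E_j|$. The matrices $M[V_j,E_j]$ are thus square diagonal blocks of the non-singular block triangular matrix $M[V_f,E_f]$, which gives (ii).

Finally, $B[V'_j,E'_j]$ has a hypertree with at most $r-1$ external columns. Its tree hyperarcs belonging to $E_j$ span at least $|E_j|-(r-1)$ nodes of $V_j$. Making the other nodes of $V_j$ roots gives (iii). □

### 2.3. A family of Leontief substitution problems

Let $n$ be a positive multiple of 4 and let $k\ge2$. Let $G$ be a non-negative $n\times n$ matrix with columns $g_i$. Let $\alpha$ be a positive $n\times k$ matrix with
$$\alpha_{ij}\|g_i\|_1\le\tfrac12\qquad\text{for all } i,j.\tag{2.1}$$
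Let $A$ be the $n\times nk$ matrix with columns $a_{ij}=u_i-\alpha_{ij}g_i$, and define
$$P(G,\alpha)=\{z\in\mathbb R^{n\times k}: Az=\mathbf 1,\ z\ge0\}.$$
Adding the equations shows that this set is bounded.

For $x\in[k]^n$, let $\mathbb R^x$ be the space of vectors supported on $\{(i,x_i):i\in[n]\}$. On $\mathbb R^x$ the map $A$ is $I-G\,\mathrm{diag}(\alpha_{i,x_i})$. By (2.1) it is invertible, and its inverse is given by a non-negative Neumann series. So $\mathbb R^x$ contains a unique solution $z^x$ of $Az=\mathbf 1$, and $z^x$ has $n$ positive components.

Every feasible $z$ has $\sum_jz_{ij}\ge1$ for each $i$, so the $z^x$ are exactly the vertices. The polytope has dimension $(k-1)n$. Therefore every reformulation has order $s\ge(k-1)n$.

To obtain a hypergraph, take an acyclic graph with positive arc weights, $n$ input vertices without entering arcs, and $n$ other output vertices without leaving arcs. Suppose that $G_{hi}$ is the sum, over the paths from input $i$ to output $h$, of the products of their weights. We call this graph a *circuit* for $G$.

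Use the vertices of the circuit as nodes, with demand 1 at the outputs and 0 elsewhere. Introduce the following hyperarcs:

- for each non-output vertex $w$, a hyperarc with head $w$, whose tail consists of the successors of $w$, with the arc weights as multipliers;
- for each $(i,j)$, a hyperarc $e_{ij}$ whose head is output $i$ and whose tail is input $i$, with multiplier $\alpha_{ij}$.

Write $z_{ij}=f(e_{ij})$ and $y_i=\sum_j\alpha_{ij}z_{ij}$. Conservation at the non-output nodes determines all the other flows, which are non-negative. Conservation at output $h$ then reads $\sum_jz_{hj}-(Gy)_h=1$. So the feasible set of this Leontief substitution problem is affinely isomorphic to $P(G,\alpha)$. Its size is $O(nk)$ plus the number of vertices and arcs of the circuit.

## 3. Root sets and subspaces

Fix $P=P(G,\alpha)$. A vector is *small* if it has at most $n/4$ non-zero components. It is *medium* if it has more than $n/4$ and at most $n/2$. A subspace $U\subseteq\mathbb R^n$ *captures* $x\in[k]^n$ if $A\sigma\in U$ for some medium $\sigma\in\mathbb R^x$.

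**Theorem 3.1.** *For every reformulation of $P$ of order $s$ there is a set $\mathscr L\subset\mathbb R^n$ of at most $s^2$ vectors with the following property. If $r\ge1$ and $z^x$ does not require $r$ roots, then $x$ is captured by the span of at most $r$ vectors of $\mathscr L$.*

**Proof.** Each component of $\pi$ is non-negative on $Q$. By linear programming duality, there are non-negative vectors $\sigma_0$ and $\sigma_e$, $e\in E$, such that
$$\pi(f)=\sigma_0+\sum_{e\in E}f(e)\sigma_e\qquad\text{for all } f\in Q.\tag{3.1}$$

Let $E^+$ be the union of the supports of the feasible flows. Some feasible flow is positive on all of $E^+$. So every $h\in\ker M$ supported on $E^+$ is a multiple of a difference of feasible flows. Since $A\pi$ is constant on $Q$, this gives $\sum_eh(e)A\sigma_e=0$. Consequently there are vectors $b_v\in\mathbb R^n$, $v\in V$, with
$$A\sigma_e=\sum_{v\in V}M_{ve}b_v\qquad\text{for all } e\in E^+.\tag{3.2}$$

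Number the nodes $1,\dots,|V|$ and put $M_{v0}=-d(v)$. For $e\in E^+\cup\{0\}$ and $0\le i\le|V|$, let
$$q_{e,i}=A\sigma_e-\sum_{w\le i}M_{we}b_w .$$
For $e\in E^+$, (3.2) shows that also $q_{e,i}=\sum_{w>i}M_{we}b_w$. If $\sigma_e$ is not small, obtain $\sigma'_e$ by keeping exactly $n/4+1$ of its non-zero components.

Let $\mathscr L$ consist of all the vectors $b_v$, $q_{e,i}$ and $A\sigma'_e$. Since $s\ge4$, their number is at most $|V|+(|E|+1)(|V|+2)\le s^2$.

Suppose that $z^x$ does not require $r$ roots, and that no span of at most $r$ vectors of $\mathscr L$ captures $x$. Take $f$ and the sets $V_j,E_j$ from Lemma 2.2.

All terms in (3.1) are non-negative, so $\sigma_e\in\mathbb R^x$ for $e\in E_f\cup\{0\}$. These vectors are small, since otherwise the span of $A\sigma'_e$ would capture $x$. Let $z_v$ be the unique vector of $\mathbb R^x$ with $Az_v=b_v$. By (3.2),
$$\sigma_e=\sum_vM_{ve}z_v\qquad\text{for all } e\in E_f.\tag{3.3}$$

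We process the blocks in order. On reaching block $j$, we assume that $z_v$ is small for every $v\in V_{\le j-1}$. Choose a hypertree of $M[V_j,E_j]$ whose root set $R$ has at most $r-1$ nodes, and let $Z=\mathrm{span}\{b_v:v\in R\}$.

Call $\sigma\in\mathbb R^x$ *admissible* if $A\sigma\in Z+\mathbb Rq$ for some $q\in\mathscr L$. By our supposition, no admissible vector is medium. Hence

$$\text{an admissible linear combination of two small vectors of }\mathbb R^x\text{ is small.}\tag{3.4}$$

We now construct small vectors $\zeta_v\in\mathbb R^x$, for $v\in V_{\le j}$, with $A\zeta_v\equiv b_v\pmod Z$. Put $\zeta_v=z_v$ on $V_{\le j-1}$, and $\zeta_v=0$ on $R$. Then follow the hypertree. When $e$ spans $v$, put
$$M_{ve}\zeta_v=\Big(\sigma_e-\sum_{w<v}M_{we}\zeta_w\Big)-\sum_{w>v}M_{we}\zeta_w.\tag{3.5}$$
Every $\zeta_w$ which has a non-zero coefficient on the right is already defined. By (3.2), $A\zeta_v\equiv b_v\pmod Z$.

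For $i<v$, the image of the partial sum $\sigma_e-\sum_{w\le i}M_{we}\zeta_w$ is congruent to $q_{e,i}$. These partial sums are therefore small, by (3.4) and induction on $i$. For $i\ge v$, the image of $\sum_{w>i}M_{we}\zeta_w$ is also congruent to $q_{e,i}$, and these sums are small by downward induction. So both terms on the right of (3.5) are small. As $\zeta_v$ is admissible, it is small too.

For $e\in E_j$ define
$$\tau_e=\sigma_e-\sum_wM_{we}\zeta_w .$$
The same induction on partial sums shows that $\tau_e$ is small. Moreover, $A\tau_e\in Z$. Adding one term at a time and using (3.4), we see that *every linear combination of the $\tau_e$, $e\in E_j$, is small.*

Suppose that $j<t$. By (3.3),
$$\tau_e=\sum_{w\in V_j}M_{we}(z_w-\zeta_w)\qquad\text{for all } e\in E_j.$$
Since $M[V_j,E_j]$ is non-singular, each $z_w-\zeta_w$ is a linear combination of the $\tau_e$, and is therefore small. Thus $z_w$ is a sum of two small vectors, and $Az_w=b_w\in\mathscr L$. By (3.4), $z_w$ is small for every $w\in V_j$, and we can proceed to the next block.

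Suppose finally that $j=t$. The demand vanishes outside $V_{\le t}$. For $e$ in an earlier block, (3.3) gives $\sigma_e=\sum_wM_{we}\zeta_w$. So (3.1) and $Mf=d$ yield
$$z^x=\Big(\sigma_0+\sum_wd(w)\zeta_w\Big)+\sum_{e\in E_t}f(e)\tau_e .$$
The partial sums of the first term have images congruent to the $q_{0,i}$, so that term is small. The second term is small as well. Hence $z^x$ has at most $n/2$ non-zero components, whereas it has $n$. □

There are at most $s^{2r}$ such spans. This gives the following criterion.

**Corollary 3.2.** *Suppose that every subspace of dimension at most $r$ captures at most a fraction $\gamma$ of $[k]^n$. Then, in every reformulation of order $s$, all but a fraction at most $s^{2r}\gamma$ of the vertices require $r$ roots.* □

## 4. The root hierarchy

Let $r\ge1$, let $n\ge8r$ be a multiple of 8, and put $k=2^{16}nr$. Let $W$ be the $n\times r$ matrix with $W_{ih}=i^{h-1}$. Any $r$ rows of $W$ are linearly independent. We take $G=WW^{T}$, and use the circuit with $r$ middle vertices, each joined to all inputs and all outputs.

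**Theorem 4.1.** *For these $n$ and $r$, there is a rational $\alpha$ for which the Leontief substitution problem $P(G,\alpha)$ has the following properties.*

(i) *It has size $O(n^2r)$ and encoding length polynomial in $n$.*

(ii) *Every feasible basis has a spanning hypertree with $r$ roots.*

(iii) *In every reformulation of order $s<2^{n/(2r)}$, some vertex requires $r$ roots.*

For $n=8r^2$, the size is $O(r^5)$ and the bound in (iii) is $2^{4r}$. Listing all vertices gives a reformulation with one node, $k^n$ hyperarcs and no roots. So, for fixed $r$, the exponent in (iii) is best possible up to a factor $O(\log n)$.

For the proof, represent a subspace of dimension at most $r$ by an $n\times r$ matrix $U$ whose columns span it. For $x\in[k]^n$ and $S\subseteq[n]$, let
$$Y(x,S,U)=\big[\,(a_{i,x_i})_{i\in S}\ \big|\ U\,\big].$$
Each minor of this matrix is a polynomial of degree at most $n$ in the entries of $\alpha$ and $U$. It is affine in each $\alpha_{i,x_i}$.

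A *witness* for $(\alpha,U)$ consists of $x$, $S$, an index $i\in S$, and a minor of $Y(x,S,U)$ which vanishes, but whose derivative with respect to $\alpha_{i,x_i}$ does not. We denote a witness by $(x,S,i)$.

**Lemma 4.2.** *If $U$ captures $x$, then there is a set $S$ such that $(x,S,i)$ is a witness for at least $n/8$ indices $i$.*

**Proof.** Let $\sigma\in\mathbb R^x$ be medium, with $A\sigma$ in the range of $U$. Put $S=\{i:\sigma_{i,x_i}\ne0\}$, and let $C$ be the column space of $Y(x,S,U)$. Each column $a_{i,x_i}$, $i\in S$, is a combination of the other columns. In particular, $\dim C\le|S|+r-1$.

If $i\in S$ and $g_i\notin C$, then changing $\alpha_{i,x_i}$ increases the rank. Some minor of order $\dim C+1$ then becomes non-zero, and this minor gives a witness $(x,S,i)$.

Suppose that $g_i\in C$ for $r$ indices $i\in S$. Any $r$ columns of $G$ span the range of $W$. Hence $C$ contains that range, and consequently contains $u_i=a_{i,x_i}+\alpha_{i,x_i}g_i$ for every $i\in S$. At least $n/2\ge r$ rows lie outside $S$, so no non-zero vector in the range of $W$ is supported on $S$. This gives $\dim C\ge|S|+r$, a contradiction.

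Thus at least $|S|-(r-1)\ge n/8$ indices give witnesses. □

A *chain* for $(\alpha,U)$ is a sequence of witnesses $(x^t,S^t,i_t)$, $t=1,2,\dots$, such that $x^t_{i_t}\ne x^{t'}_{i_t}$ whenever $t'<t$. Each witness in a chain determines a new entry of $\alpha$, while $U$ has only $nr$ entries. The next lemma exploits this by counting parameters, as is done for generic polygons in [5]; a degree bound keeps the data short.

**Lemma 4.3.** *There is a positive rational $\alpha$ satisfying (2.1), of encoding length polynomial in $n$, such that no real $U$ has a chain of length $T=nr+1$.*

**Proof.** The *type* of a chain is the list of its $x^t,S^t,i_t$ and of the row and column sets of its minors. There are at most $(k^n2^{5n})^T$ types of length $T$. Fix one, and consider any $(\alpha,U)$ having a chain of this type.

The $T$ *distinguished* entries $\alpha_{i_t,x^t_{i_t}}$ occupy different positions. The $t$th minor involves no distinguished entry with a later index. Put $K=nk$, and let $\theta$ consist of the entries of $U$ and the non-distinguished entries of $\alpha$. Then $\theta$ has $nr+K-T=K-1$ components.

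We claim that the components of $\theta$ and the first $t$ distinguished entries can be written as quotients $F(\theta)/F_0(\theta)$, with a common denominator $F_0(\theta)\neq0$. The polynomials have degree at most $(n+1)^t$ and depend only on the type.

For $t=0$, take $F_0=1$. For the inductive step, the next witness expresses the next distinguished entry as $-p_0/p_1$. Here $p_0$ and $p_1$ are polynomials of degree at most $n$ in the quantities already expressed, and $p_1\ne0$. After substitution, $F_0^np_0$ and $F_0^np_1$ are polynomials in $\theta$ of degree at most $n(n+1)^t$. Taking $F_0\cdot F_0^np_1$ as the new denominator proves the claim.

Thus $\alpha=(F_1(\theta),\dots,F_K(\theta))/F_0(\theta)$, with all degrees at most $\Delta=(n+1)^T$. Put $D=(2K\Delta)^K$. The number of formal monomials of degree $D$ in $F_0,\dots,F_K$ is
$$\binom{D+K}{K}>(D/K)^K\ge(2D\Delta)^{K-1}.$$
The last quantity bounds the dimension of the space of polynomials in $\theta$ of degree at most $D\Delta$. So these monomials satisfy a non-trivial linear relation. Dividing it by $F_0^D$ gives a non-zero polynomial in $K$ variables, of degree at most $D$, which vanishes at $\alpha$ and depends only on the type.

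The product of these polynomials over all types is non-zero. Its degree is less than an integer $H$ whose logarithm is polynomial in $n$. Hence it does not vanish at some point of the grid $\{\varepsilon,2\varepsilon,\dots,H\varepsilon\}^K$, where $\varepsilon=1/(2H\max_i\|g_i\|_1)$. This point is the required $\alpha$. □

**Proof of Theorem 4.1.** Choose $\alpha$ by Lemma 4.3. Then (i) follows from Section 2.3.

In a feasible flow, all hyperarcs entering inputs and middle vertices carry positive flow, and so does at least one $e_{ij}$ for each $i$. A feasible basis thus consists of the former hyperarcs and exactly one $e_{ij}$ for each $i$. Take the middle vertices as roots. Span first the inputs and then the outputs, each by its entering hyperarc. This proves (ii).

For (iii), fix $U$ and take a maximal chain, which has length at most $nr$. Let $L_i$ be the set of values $x^t_i$ occurring in it, so that $|L_i|\le nr$. By maximality, every witness $(x,S,i)$ has $x_i\in L_i$. By Lemma 4.2, every captured $x$ has $x_i\in L_i$ for at least $n/8$ indices. The fraction of such $x$ is at most
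$$2^n(nr/k)^{n/8}=2^{-n}.$$
Corollary 3.2 applies with $\gamma=2^{-n}$, and $s^{2r}\gamma<1$. □

## 5. Sparse hypergraphs

In Section 4 the size of the hypergraph exceeds $r^2$, so the root matrix does not dominate the time bound. We now give problems for which it does.

A *superconcentrator* is an acyclic graph with $n$ inputs and $n$ outputs, in which any $h$ inputs can be joined to any $h$ outputs by $h$ vertex-disjoint paths. Superconcentrators with $O(n)$ vertices and arcs exist [12]. Following Valiant [13], we use one as a circuit for a matrix $G$ whose square submatrices are all non-singular.

Such weights can be chosen as follows. By the Lindström–Gessel–Viennot lemma [6], a minor of $G$ is the signed sum of the weights of the vertex-disjoint path systems between the corresponding inputs and outputs. Different systems use different arc sets. So every minor is a non-zero polynomial, of degree at most one in each weight. There are at most $4^n$ minors, and their product is therefore non-zero for some weights in $\{1,\dots,4^n+1\}$.

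Fix these weights. Put $k=32$ and $\alpha_{ij}=j/(64\max_h\|g_h\|_1)$.

**Theorem 5.1.** *For every positive multiple $n$ of 4, the resulting Leontief substitution problem has size $N=\Theta(n)$ and polynomial encoding length. In every reformulation of order $s$, and for every positive integer*
$$r<\frac{n}{16\log s},$$
*some vertex requires $r$ roots.*

**Proof.** The first assertion follows from the construction. Let $U$ be a subspace of dimension at most $r$, and fix $S\subseteq[n]$ with $n/4<|S|\le n/2$. Put
$$\Lambda=\{(\ell,y)\in\mathbb R^n\times\mathbb R^n:\ \ell\text{ and }y\text{ vanish outside }S,\ \ \ell-Gy\in U\}.$$
The submatrix $G[[n]\setminus S,S]$ has full column rank. So the map $(\ell,y)\mapsto\ell-Gy$ is injective on $\Lambda$, and $\dim\Lambda\le r$.

Suppose that $U$ captures $x$ through a vector $\sigma$ with $\{i:\sigma_{i,x_i}\ne0\}=S$. Put $\ell_i=\sigma_{i,x_i}$ and $y_i=\alpha_{i,x_i}\ell_i$. Then $(\ell,y)$ is a non-zero point of $\Lambda$. Consider the linear forms
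$$y_i-\alpha_{ij}\ell_i,\qquad i\in S,\ j\in[k].$$
Those which vanish at this point are exactly those with $j=x_i$.

The set of forms vanishing at a non-zero point of $\Lambda$ is determined by any maximal subset of it which is linearly independent on $\Lambda$. Such a subset has at most $r-1$ elements. Hence there are at most $(kn)^r$ possibilities for the restriction of $x$ to $S$.

Summing over $S$, the fraction captured by $U$ is at most
$$\gamma=2^n(kn)^rk^{-n/4}=(32n)^r2^{-n/4}.$$
Since $s\ge31n$, we have $32n\le s^2$. Therefore $s^{2r}\gamma\le s^{4r}2^{-n/4}<1$, and Corollary 3.2 applies. □

**Corollary 5.2.** *Let $\mathscr H$ be any Leontief substitution or nondegenerate reformulation of this problem. For a suitable cost vector, every spanning hypertree of every optimal basis satisfies*
$$\max\{|R|^2,size(\mathscr H)\}=\Omega(N^2/\log^2N).$$

**Proof.** If $s\ge n^2$, use $size(\mathscr H)\ge s/2$. Otherwise, for large $n$, Theorem 5.1 gives a vertex which requires $\Omega(n/\log n)$ roots. Choose a cost for which this vertex is the unique optimum, and apply Property 2.1. □

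The corollary concerns the method of [3], which stores the inverse root matrix explicitly. It is not a lower bound for every way of solving the basis systems.

## 6. Arbitrary reformulations

We now allow any degeneracy without charging for it. In this section the data are rational. The encoding length is the total number of bits in the numerators and denominators of the non-zero coefficients, including those of $\pi$.

### 6.1. Variable demands

Put $K=2^n+n$, where $n$ is now any positive integer. Consider a hypergraph with nodes $0,1,\dots,n$ and the following hyperarcs:

- one hyperarc $e_0$ with head 0, tail $[n]$ and unit multipliers;
- for each $i\in[n]$, two arcs with head $i$ and tail $\{0\}$, with multipliers $1/K$ and $(1+2^{i-1})/K$.

Take $r$ disjoint copies. Put a demand $b_h>0$ at node 0 of copy $h$, and zero demand elsewhere. Let $P(b)$ be the polytope of feasible flows. The hypergraph has size $O(rn)$. Each feasible basis has a hypertree whose roots are the $r$ copies of node 0.

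A vertex of copy $h$ uses one of the two arcs entering each node $i$. Encode this choice by $x\in\{0,1\}^n$, with $x_i=1$ for the second arc. Conservation gives
$$f(e_0)=\frac{Kb_h}{2^n-\sum_i2^{i-1}x_i}.\tag{6.1}$$

A *parametric reformulation* has a fixed incidence matrix $M$, a demand vector $d_0+Lb$, and a map $\pi(f,b)=\Pi f+\Theta b+\pi_0$. It must be a reformulation of $P(b)$ for every $b$ in some non-empty open set of positive vectors. By Section 2.2, this includes capacities which depend affinely on $b$.

We say that it *has $r'$ roots* if, for every such $b$, every vertex of $P(b)$ is the image of some basic feasible flow having some basis $B$ with $\rho(B)\le r'$.

**Theorem 6.1.** *Let $0\le r'<r$, and let $n$ be larger than an absolute constant. Every rational parametric reformulation with $r'$ roots has encoding length $\Omega((r-r')2^n)$. There is one of encoding length $O((r-r')n^22^n+r'n^2)$.*

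The proof forces many primes to divide the coefficients. Alekseev [1] used this idea in proof complexity. A related exponential bound on the encoding length of rational neural networks, due to Black et al., is reported in [15, Section 8]. Here a rank argument lets the prime divisors count roots.

**Proof.** Let $p\le2^n$ be a prime not dividing $K$. In every copy, choose $x$ so that the denominator in (6.1) is $p$. At this vertex, the flows on the $r$ copies of $e_0$ form the vector $(K/p)b$.

For each $b$ in the open set, some basis $B$ with $\rho(B)\le r'$ represents this vertex. There are finitely many bases, and an open set is not covered by finitely many proper affine subspaces. So one basis gives the correct flows on the copies of $e_0$ identically in $b$. Comparing linear parts gives
$$\frac Kp\,I_r=\Pi'B^{-1}L+\Theta'.\tag{6.2}$$
Here $\Pi'$ and $\Theta'$ are the relevant submatrices of $\Pi$ and $\Theta$, with zero columns in $\Pi'$ for artificial hyperarcs.

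Let $c$ be the number of non-zero entries of $B,L,\Pi',\Theta'$ whose numerator or denominator is divisible by $p$. Replace each of these entries by 1. Then take a hypertree of $B$ with at most $r'$ roots, and replace its external columns by the unit vectors of its roots. Call the resulting matrices $B_1,L_1,\Pi_1,\Theta_1$.

After permuting rows and columns, $B_1$ is triangular. Its diagonal entries have numerators and denominators prime to $p$. Therefore all entries of
$$J=\Pi_1B_1^{-1}L_1+\Theta_1$$
have denominators prime to $p$. By (6.2),
$$\frac KpI_r-J=(\Pi'-\Pi_1)B^{-1}L+\Pi_1(B^{-1}-B_1^{-1})L+\Pi_1B_1^{-1}(L-L_1)+(\Theta'-\Theta_1).$$
Since $B^{-1}-B_1^{-1}$ has the same rank as $B-B_1$, the right-hand side has rank at most $r'+c$. The left-hand side has rank $r$, because $\det(KI_r-pJ)\equiv K^r\not\equiv0\pmod p$. Hence $c\ge r-r'$.

The product of all numerators and denominators in the reformulation is thus divisible by $p^{r-r'}$ for every such $p$. Chebyshev's estimate $\sum_{p\le X}\log p=\Omega(X)$ shows that the encoding length is at least
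$$(r-r')\Big(\sum_{p\le2^n}\log p-\log K\Big)=\Omega((r-r')2^n).$$

For the upper bound, keep $r'$ copies unchanged. Replace each other copy $h$ by a single node with demand $b_h$ and $2^n$ tailless hyperarcs. Let $\pi$ send these hyperarcs to the vertices of the copy for unit demand. Each of those vertices has $n+1$ non-zero components of $O(n)$ bits. □

For $n=\lceil\log^2r\rceil$, the size is $N=O(r\log^2r)$. For large $r$, no parametric reformulation of polynomial encoding length can save even one of the $r=\Omega(N/\log^2N)$ roots.

### 6.2. Fixed demands

Theorems 4.1, 5.1 and 6.1 each produce a vertex over which *every* basis has many roots. With fixed demands and free degeneracy, no conclusion of this form is possible.

**Proposition 6.2.** *Every non-empty rational hyperflow polytope has a reformulation of polynomial encoding length in which each vertex is the image of a basic feasible flow having a basis with at most one root.*

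**Proof.** Let the polytope be $\{z\in\mathbb R^m:Az=b,\ z\ge0\}$, where $A$ is an incidence matrix. By Cramer's rule, there is a polynomially bounded $\lambda$ such that each vertex has the form $(N_1,\dots,N_m)/N_0$, with integers $0\le N_j<2^\lambda$ and $N_0\geq1$.

Add non-negative variables $\bar z_j$ for $j\in[m]$, and $w_h,t_{jh},\bar t_{jh}$ for $0\le j\le m$ and $0\le h<\lambda$. Add the equations
$$
\begin{aligned}
&\text{(a)}\quad -z_j-\bar z_j=-2^\lambda, &&j\in[m],\\
&\text{(b)}\quad -\bar z_j-\textstyle\sum_ht_{jh}=-2^\lambda, &&j\in[m],\\
&\text{(c)}\quad -\textstyle\sum_ht_{0h}=-1,\\
&\text{(d)}\quad t_{jh}+\bar t_{jh}-w_h=0, &&0\le j\le m,\ 0\le h<\lambda,\\
&\text{(e)}\quad w_h-2w_{h-1}=0, &&1\le h<\lambda.
\end{aligned}
$$
Every column has at most one positive entry, which equals 1. So this is a hyperflow problem.

Given a vertex, put $\bar z_j=2^\lambda-z_j$ and $w_h=2^h/N_0$. Give the value $w_h$ to $t_{jh}$ if bit $h$ of $N_j$ is 1, and to $\bar t_{jh}$ otherwise. The other variable of the pair is zero. This flow is feasible. By convexity, projection onto $z$ is therefore a reformulation.

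Take artificial columns for the rows of $A$, all columns $z_j,\bar z_j,w_h$, and the positive member of each pair $t_{jh},\bar t_{jh}$. These columns form a square matrix. Choose row (c) as the root, and span the other rows in this order:

1. the rows of $A$, by the artificial columns;
2. rows (a), by the $z_j$;
3. rows (b), by the $\bar z_j$;
4. rows (d), by the selected members of the pairs;
5. rows (e), by $w_{\lambda-1},\dots,w_1$.

Only $w_0$ is external. In a kernel vector, (c), (d) and (e) give $N_0w_0=0$, and then all components vanish. So the matrix is a basis. □

**Remarks.** The bases in Proposition 6.2 are highly degenerate, and other feasible bases of the same reformulation may have many roots. We leave open whether, for fixed demands, a degenerate reformulation outside the Leontief substitution class can have polynomial size and a small root set at *every* feasible basis. We also do not know whether the factor $\log s$ in Theorem 5.1 can be removed for reformulations of polynomial size.

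## References

[1] Y. Alekseev, A lower bound for polynomial calculus with extension rule, in: *36th Computational Complexity Conference*, LIPIcs 200 (2021), Article 21.

[2] I. Beckenbach, A hypergraph network simplex algorithm, ZIB-Report 17-36, Zuse Institute Berlin, 2017.

[3] R. Cambini, G. Gallo and M.G. Scutellà, Flows on hypergraphs, *Mathematical Programming* 78 (1997) 195–217.

[4] S. Fiorini and K. Pashkovich, Uncapacitated flow-based extended formulations, arXiv:1306.3119, 2013.

[5] S. Fiorini, T. Rothvoß and H.R. Tiwary, Extended formulations for polygons, *Discrete and Computational Geometry* 48 (2012) 658–668.

[6] I. Gessel and G. Viennot, Binomial determinants, paths, and hook length formulae, *Advances in Mathematics* 58 (1985) 300–321.

[7] C. Hertrich and M. Stargalla, Tropical circuits with scalar multiplication gates, arXiv:2607.11540, 2026; to appear in *Proceedings of SODA 2027*.

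[8] R.G. Jeroslow, R.K. Martin, R.L. Rardin and J. Wang, Gainfree Leontief substitution flow problems, *Mathematical Programming* 57 (1992) 375–414.

[9] M. Jerrum and M. Snir, Some exact complexity results for straight-line computations over semirings, *Journal of the ACM* 29 (1982) 874–897.

[10] V. Kaibel and M. Walter, Simple extensions of polytopes, arXiv:1311.3470, 2013.

[11] R.K. Martin, R.L. Rardin and B.A. Campbell, Polyhedral characterization of discrete dynamic programming, *Operations Research* 38 (1990) 127–138.

[12] N. Pippenger, Superconcentrators, *SIAM Journal on Computing* 6 (1977) 298–304.

[13] L.G. Valiant, Graph-theoretic arguments in low-level complexity, in: *Mathematical Foundations of Computer Science 1977*, Lecture Notes in Computer Science 53 (Springer, Berlin, 1977) 162–176.

[14] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, *Journal of Computer and System Sciences* 43 (1991) 441–466.

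[15] *Virtual extended formulations from efficient optimization*, arXiv:2612.21167, 2026.
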